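# Optimal Aggregation of Local SGD in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ samples are split over $M$ nodes, and that each node runs one pass of SGD and sends an average of its iterates to a server. For eigenvalues $\lambda_j=j^{-(1+r)}$, Nguyen, Kirst and Mücke showed that the mean of these messages attains the centralized rate with as many as $n^{1/(2+r)}$ nodes. We determine what an arbitrary server can achieve. For Gaussian data and $M\le n^{3/4}$, the minimax excess risk over all aggregation rules and a broad class of stepsizes and iterate weights is of order
$$n^{-\frac{1+r}{2+r}}+\min\Big\{\frac Mn,\frac1M\Big\}.$$
Thus no rule beats the mean up to $\sqrt n$ nodes, and the known node limit is information-theoretic. Beyond $\sqrt n$ nodes, splitting the same data more finely reduces the optimal risk. For $r\le2$ it returns to the centralized rate.

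## 1 INTRODUCTION

In one-shot distributed learning, local models are trained independently and combined once. For least squares, averaging preserves the optimal rate as long as there are not too many nodes. This is known for kernel ridge regression [ZDW15] and for stochastic gradient methods [JKK+18, LC20].

Nguyen, Kirst and Mücke [NKM22], building on [ZWB+21], analyze distributed constant stepsize SGD (DSGD) in the overparameterized regime. With eigenvalues $j^{-(1+r)}$ and a target of bounded norm, their bounds allow $M\simeq n^{1/(2+r)}$ nodes. With more nodes, the local runs are too short, and their common bias dominates.

Their lower bound concerns the mean of the local models. The sharp node limits for smoothing splines and kernel ridge regression [SC17, LSC18] also concern a prescribed average. But the server holds $M$ independent draws from the law of an SGD run. Their scatter depends on the Hessian [MHB17, Yai19], and the Hessian determines the bias. One may therefore hope to remove the bias without changing the local algorithm.

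Existing theory does not say whether this is possible. Lower bounds that count bits [ZDJW13] do not apply to real-valued messages. Liu and Ihler [LI14] allow arbitrary aggregation, but of maximum likelihood estimators in a fixed parametric model, where the loss is of second order. Curvature-based merging methods [AGXR21, MR22, JWJ24] ask the nodes to compute additional second-order information.

**Contributions.** We prove a lower bound for every measurable aggregation rule. It holds even if the server knows the spectrum and sees every training residual. It shows that averaging is rate optimal for all $M\le\sqrt n$.

For $\sqrt n\le M\le n^{3/4}$ we construct a rule that matches the lower bound by using the covariance of the messages. Hence the optimal risk is not monotone in $M$. For example, take $\lambda_j=j^{-2}$, as in the experiments of [NKM22]. The optimal risk is of order $n^{-2/3}$ with $n^{1/3}$ nodes, $n^{-1/2}$ with $n^{1/2}$ nodes, and again $n^{-2/3}$ with $n^{2/3}$ nodes. In the last case averaging achieves only $n^{-1/3}$.

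**Organization.** Section 2 describes the model. Section 3 states and discusses the results, and Section 4 summarizes them. All proofs are in the Appendix.

**Notation.** We write $\|w\|_{\mathbf A}^2=\langle w,\mathbf Aw\rangle$, $a=1+r$ and $N=n/M$. The symbols $\lesssim$, $\simeq$, $O(\cdot)$ and the constants $c,C$ depend only on the parameters $r,R,K$ introduced below.

## 2 SETUP

### 2.1 SGD and linear regression

Let $\mathcal H$ be an infinite-dimensional real separable Hilbert space, and let $y=\langle w^*,x\rangle+\epsilon$. With $\mathbf H=\mathbb E[x\otimes x]$, the excess risk of $w$ is $\mathcal E(w)=\frac12\|w-w^*\|^2_{\mathbf H}$. From $N$ independent samples, SGD computes
$$w_0=0,\qquad e_t=y_t-\langle w_{t-1},x_t\rangle,\qquad w_t=w_{t-1}+\gamma_te_tx_t .$$

### 2.2 Local SGD and aggregation rules

A *scheme* consists of deterministic stepsizes $\gamma_1,\dots,\gamma_N$ and a probability vector $(\nu_0,\dots,\nu_N)$. Both may depend on $n$ and $M$. All nodes use the same scheme on independent data, and node $m$ sends
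$$u^{(m)}=\sum_{t=0}^N\nu_tw_t^{(m)}.$$
We also let it report its residuals $e^{(m)}=(e^{(m)}_t)_{t\le N}$.

An *aggregation rule* is any measurable function $\hat w$ of $(u^{(m)},e^{(m)})_{m\le M}$. The DSGD estimator is the rule $M^{-1}\sum_mu^{(m)}$.

## 3 MAIN RESULTS

Fix $r>0$, $R>0$ and $K\ge3$.

**Assumption 3.1 (Gaussian Model).** The variables $x\sim\mathcal N(0,\mathbf H)$ and $\epsilon\sim\mathcal N(0,1)$ are independent, and $\|w^*\|\le R$. The operator $\mathbf H$ is injective, with eigenvalues satisfying $\lambda_1=1$ and $j^{-a}\le\lambda_j\le2^aj^{-a}$.

We denote this class by $\mathcal P$, and its subclass with $\lambda_j=j^{-a}$ by $\mathcal P_0$. The eigenvectors are unknown in both classes. Any other fixed noise level reduces to this case by rescaling.

**Assumption 3.2 (Regular Scheme).** For some $0<\gamma\le\gamma_0$,
$$\gamma/K\le\gamma_t\le\gamma\quad\text{for all }t,\qquad\sum_tt\,\nu_t\ge N/K .$$
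Here $\gamma_0=\gamma_0(r,R,K)$ is a sufficiently small constant.

This covers full averaging, tail averaging over any window, and the last iterate. The scale $\gamma$ may be arbitrarily small.

### 3.1 Upper Bound

**Theorem 3.3 (Upper Bound).** Let $n$ be sufficiently large.

(a) If $M\le\sqrt n$, fully averaged DSGD with a suitable constant stepsize satisfies
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat w)\lesssim n^{-\frac{1+r}{2+r}}+\frac Mn .$$

(b) If $\sqrt n\le M\le n^{3/4}$, there are a regular scheme and an aggregation rule with
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat w)\lesssim n^{-\frac{1+r}{2+r}}+\frac1M .$$

(c) On $\mathcal P_0$, for $\sqrt n\le M\le n^{2/3}$, the bound in (b) is attained without using the residuals.

Part (a) is essentially contained in [NKM22]. In (b) and (c), each node doubles its stepsize once and sends its last iterate. The variance of the message in an eigendirection then reveals how much of $w^*$ has been learned in that direction. The server estimates $G(\mathbf C)\mu$, where $\mu$ and $\mathbf C$ are the mean and covariance of a message and $G$ is a suitable scalar function.

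### 3.2 Lower Bound

**Theorem 3.4 (Lower Bound for Arbitrary Aggregation).** There is $N_0=N_0(r,R,K)$ such that, whenever $n/M\ge N_0$, every regular scheme and every aggregation rule satisfy
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat w)\gtrsim n^{-\frac{1+r}{2+r}}+\min\Big\{\frac Mn,\frac1M\Big\}.$$
This remains true if the server is told the eigenvalues. For $r\le1$, the class $\mathcal P$ may be replaced by $\mathcal P_0$.

The proof finds two eigendirections in which SGD makes different progress but has comparable variance. We rotate the problem in their plane and adjust $w^*$ so that the mean message stays fixed. Such a rotation changes the optimal predictor appreciably, yet it is hard to detect from the messages. The main work is to bound the Fisher information for the exact, non-Gaussian law of SGD.

### 3.3 Optimal rates of convergence

**Corollary 3.5 (Polynomial Decay).** For $M\le n^{3/4}$ and large $n$,
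$$\inf_{\text{regular schemes}}\ \inf_{\hat w}\ \sup_{\mathcal P}\mathbb E\,\mathcal E(\hat w)\simeq n^{-\frac{1+r}{2+r}}+\min\Big\{\frac Mn,\frac1M\Big\}.$$
For $r\le1$ the same holds on $\mathcal P_0$. If in addition $M\le n^{2/3}$, it holds on $\mathcal P_0$ for rules that see only the local models.

For $M\simeq n^\beta$ with $\beta\le3/4$, this gives the following regimes. The last occurs when $r\le2$.

| Range of $\beta$ | Optimal risk | Attained by averaging |
|---|---|---|
| $\beta\le\frac1{2+r}$ | $n^{-(1+r)/(2+r)}$ | yes |
| $\frac1{2+r}<\beta\le\frac12$ | $M/n$ | yes |
| $\frac12<\beta<\frac{1+r}{2+r}$ | $1/M$ | no |
| $\beta\ge\frac{1+r}{2+r}$ | $n^{-(1+r)/(2+r)}$ | no |

### 3.4 Discussion

**Comparison to DSGD.** No server attains the centralized rate when $n^{1/(2+r)}\ll M\ll n^{(1+r)/(2+r)}$. Thus the node limit of [NKM22] cannot be moved by medians, data-dependent weights or learned merging rules. On the other hand, every linear combination of the messages with deterministic scalar weights has worst-case risk $\gtrsim M/n$ (Remark A.7). Beyond $\sqrt n$ nodes, averaging therefore discards information that is present in the messages.

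**Comparison to parametric models.** In [LI14], all smooth, symmetric and consistent combinations of local maximum likelihood estimators agree to first order. Here the rate itself changes, because each node stops before it has learned all the directions that matter globally.

**Scope.** The lower bound requires a common scheme with nonnegative weights and comparable stepsizes. Our $\gamma_0$ is smaller than the stepsize cap in [NKM22] by a constant factor. For $r>1$, the hard instance has one eigenvalue added to the exact power law. The upper bound relies on the Gaussian model, and its constants are large.

## 4 Summary

We determined the optimal risk for aggregating local SGD with up to $n^{3/4}$ nodes. Averaging is optimal up to $\sqrt n$ nodes, where the optimal risk peaks at $n^{-1/2}$. With more nodes, the fluctuations of SGD allow the server to correct the bias. Our lower bound also holds beyond $n^{3/4}$ nodes, but we do not know whether it is sharp there.

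## A PROOFS SECTION 3

We write $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|$ for the Euclidean norm of a sequence. Only finitely many moment orders $p$ occur, so one small $\gamma_0$ serves for all of them. In Sections A.1 and A.3, implied constants depend on neither $\gamma$ nor $\gamma_0$.

We use two standard inequalities throughout.

- *Burkholder* [Bur88]: Hilbert-valued martingale differences satisfy $\|\sum X_t\|_p^2\le C_p\sum\|X_t\|_p^2$ for $p\ge2$.
- *Young*: a kernel on $\{s\le t\}$ bounded by $\gamma\lambda(1-c\gamma\lambda)^{t-s}$ has Euclidean operator norm at most $1/c$.

### A.1 Moment Bounds

Consider one node. Let $\mathbb E_t$ denote conditioning on the first $t$ samples, and let a subscript $j$ denote a coordinate in the eigenbasis. Put
$$\eta_t=w_t-w^*,\qquad\ell_t=1+\|\eta_{t-1}\|_{\mathbf H}^2,\qquad\bar\ell_t=\mathbb E\ell_t,\qquad\zeta_t=e_tx_t+\mathbf H\eta_{t-1}.$$
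Given the past, $(x_t,\epsilon_t,e_t)$ is centered Gaussian and $e_t$ has variance $\ell_t$. Hence $\mathbb E_{t-1}\zeta_t=0$ and
$$\eta_t=(\mathbf I-\gamma_t\mathbf H)\eta_{t-1}+\gamma_t\zeta_t,\qquad\mathbb E_{t-1}[\zeta_t\otimes\zeta_t]=\ell_t\mathbf H+\mathbf H\eta_{t-1}\otimes\mathbf H\eta_{t-1}.\tag{A.1}$$

For $\lambda\in(0,1]$ let $\Pi_{s,t}=\prod_{s<i\le t}(1-\gamma_i\lambda)$, and define the following functions of $\lambda$:
$$\phi=\sum_t\nu_t(1-\Pi_{0,t}),\quad g_s=\gamma_s\sum_{t\ge s}\nu_t\Pi_{s,t},\quad\psi=\lambda\sum_s\bar\ell_sg_s^2,\quad\tau=\min\{1,\gamma N\lambda\}.$$
Unrolling (A.1) and telescoping gives
$$u=\phi(\mathbf H)w^*+\sum_sg_s(\mathbf H)\zeta_s,\qquad0\le g_s\le\gamma,\qquad\lambda\sum_sg_s=\phi\le\tau.\tag{A.2}$$
With $\vartheta_t(\lambda)=1-2\gamma_t\lambda+2\gamma_t^2\lambda^2\le1-\gamma_t\lambda$, we also have
$$\eta_{t,j}^2=\vartheta_t(\lambda_j)\eta_{t-1,j}^2+\gamma_t^2\lambda_j\ell_t+X_{t,j},\tag{A.3}$$
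where
$$X_{t,j}=2\gamma_t\eta_{t-1,j}\zeta_{t,j}+\gamma_t^2\big(e_t^2x_{t,j}^2-\mathbb E_{t-1}e_t^2x_{t,j}^2\big).$$

**Lemma A.1.** For a regular scheme and a problem in $\mathcal P$:

(a) $\|\ell_t\|_p\lesssim1$ and $\|\eta_{t,j}\|_p^2\lesssim(w_j^*)^2+\gamma\tau(\lambda_j)$. Moreover, $\|\langle u-\mathbb Eu,h\rangle\|_p^2\lesssim\|h\|_{\psi(\mathbf H)}^2$ for all $h\in\mathcal H$.

(b) $\|\sum_tk_t(e_t^2-\bar\ell_t)\|_p\lesssim|k|$ for every deterministic sequence $k$.

*Proof.* (a) Conditional Gaussianity gives $\|\mathbf B\zeta_t\|_p^2\le C_p\|\ell_t\|_{p/2}\operatorname{Tr}[\mathbf B\mathbf H\mathbf B^T]$ for bounded $\mathbf B$. Also $\lambda\sum_s\gamma_s^2\Pi_{s,t}^2\le\gamma\tau$. By (A.1) and Burkholder's inequality,
$$\|\ell_{t+1}\|_{p/2}\le1+2R^2+C_p\gamma\operatorname{Tr}[\mathbf H]\max_{s\le t}\|\ell_s\|_{p/2}.$$
For small $\gamma_0$ this proves the first bound. The other two follow by applying Burkholder's inequality to (A.1) and (A.2).

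(b) The variables $e_t^2-\ell_t$ are martingale differences. It therefore suffices to bound $\Xi=\sup_{|k|\le1}\|\sum k_t(\ell_t-\bar\ell_t)\|_p$, which is finite. By (A.3),
$$\sum_tk_t(\ell_t-\bar\ell_t)=\sum_{j,s}\tilde k_{s,j}\big(\gamma_s^2\lambda_j(\ell_s-\bar\ell_s)+X_{s,j}\big),\qquad\tilde k_{s,j}=\lambda_j\sum_{t>s}k_t\prod_{s<i<t}\vartheta_i(\lambda_j).$$
Young's inequality gives $|\tilde k_{\cdot,j}|\le K/\gamma$. The terms containing $\ell_s-\bar\ell_s$ thus contribute at most $K\gamma\operatorname{Tr}[\mathbf H]\,\Xi\le\Xi/2$.

For the first part of $X_{s,j}$, sum over $j$ first. This gives martingale differences with squared norms $\lesssim\gamma^2\sum_j\lambda_j\tilde k_{s,j}^2$, whose sum over $s$ is $O(1)$. The second part contributes $O(\gamma\lambda_j)$ for each $j$. Hence $\Xi\lesssim1$. ∎

Taking expectations in (A.3) gives a closed affine recursion for $y_{t,j}=\mathbb E\eta_{t,j}^2$, as in [JKK+18, ZWB+21]. For two solutions $y,y'$, the difference $\Delta_t=|\bar\ell_t-\bar\ell'_t|$ satisfies
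$$\Delta_t\le\sum_j\lambda_j|y_{0,j}-y_{0,j}'|(1-\gamma\lambda_j/K)^{t-1}+\sum_{s<t}\kappa_{t-s}\Delta_s.\tag{A.4}$$
Here $\kappa_i=\gamma^2\sum_j\lambda_j^2(1-\gamma\lambda_j/K)^{i-1}$ is decreasing and has sum at most $K\gamma\operatorname{Tr}[\mathbf H]\le1/10$. In particular, $\kappa_i\le1/(10i)$.

### A.2 Proofs Upper Bound

*Proof of Theorem 3.3(a).* For the full average, $1-\phi\le\min\{1,1/(\gamma N\lambda)\}$ and $g_s\le\min\{\gamma,1/(N\lambda)\}$. By Lemma A.1(a), the risk of DSGD is at most a constant times
$$\frac1{\gamma N}+\frac1n\sum_j\tau(\lambda_j)^2\lesssim\frac1{\gamma N}+\frac{(\gamma N)^{1/a}}n.$$
Choose $\gamma N=\gamma_0\min\{N,n^{a/(a+1)}\}$. ∎

For the rest of this subsection, $N\le M\lesssim N^3$ and $\gamma=\gamma_0$. Let $\alpha=\min\{1/4,1-1/a\}$, and fix integers
$$q\ge3+\frac a{a-1},\qquad d\ge\frac{32(q+2)}\alpha.$$
After discarding fewer than $4d$ samples per node, we may assume that $N=N_1+N_2$ with $N_1=(4d-2)N_2$. The nodes use stepsize $\gamma/2$ for $N_1$ steps, then stepsize $\gamma$ for $N_2$ steps, and send $u=w_N$.

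#### A.2.1 Mean and covariance of a message

Put $\rho=\Pi_{0,N}$, so that $\mu=\mathbb Eu=(\mathbf I-\rho(\mathbf H))w^*$. For a sequence $l$ with $l_t\simeq1$, define
$$\Psi_l(\lambda)=\lambda\sum_t\gamma_t^2l_t\prod_{i>t}\vartheta_i(\lambda)\simeq\tau(\lambda).$$
By (A.1), one SGD step maps the covariance $\mathbf S$ of the iterate to
$$(\mathbf I-\gamma_t\mathbf H)\mathbf S(\mathbf I-\gamma_t\mathbf H)+\gamma_t^2\big(\mathbf H\mathbf S\mathbf H+\bar\ell_t\mathbf H+\mathbf H\mathbb E\eta_{t-1}\otimes\mathbf H\mathbb E\eta_{t-1}\big).$$
The covariance of $u$ is therefore $\mathbf C=\mathbf C_0+\mathbf D$, where
$$\mathbf C_0=\Psi_{\bar\ell}(\mathbf H),\qquad\mathbf D\succeq0,\qquad\mathbf D_{jj}\lesssim N\lambda_j^2e^{-cN\lambda_j}(w_j^*)^2.$$
It follows that $\operatorname{Tr}[\mathbf D]$ and $\operatorname{Tr}[\mathbf C_0^{-2}\mathbf D]$ are $O(N^{-1})$, and that $\operatorname{Tr}[\mathbf H\mathbf C_0^{-2}\mathbf D]=O(N^{-2})$. Factoring $\mathbf D=\mathbf D^{1/2}\mathbf D^{1/2}$ gives
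$$\|\mathbf C_0^{-1}\mathbf D\|\lesssim N^{-1},\qquad\|\mathbf H^{1/2}\mathbf C_0^{-1}\mathbf D\|_{HS}^2\lesssim N^{-3}.\tag{A.5}$$
We also have $\|\mathbf C\|\lesssim1$, $\mathbf C_{jj}\simeq\tau(\lambda_j)$ and $\operatorname{Tr}[\mathbf C]\lesssim N^{1/a}$. Since $\psi\le\Psi_{\bar\ell}$, Lemma A.1(a) yields
$$\mathbb E\langle u-\mu,h\rangle^4\lesssim\|h\|_{\mathbf C}^4.\tag{A.6}$$

Next we describe the curve $\bar\ell$. In a phase with stepsize $\gamma'$, the recursion for $y$ has the fixed point $y_j=\gamma'\ell^\circ/(2-2\gamma'\lambda_j)$, where $\ell^\circ=1+\sum_j\lambda_jy_j\in[1,1.1]$. Compare $\bar\ell$ with this solution, counting time from the start of the phase. The first term of (A.4) is $O(t^{-\alpha})$. Splitting at $t/2$ shows that $\sum_{s<t}\kappa_{t-s}s^{-\alpha}\le\frac12t^{-\alpha}$. By induction, $|\bar\ell_t-\ell^\circ|\lesssim t^{-\alpha}$.

For a large constant $B$, let $\mathcal L$ be the set of $l\in[1/2,B]^N$ with $l_{N_1},l_N\in[0.9,1.2]$ and
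$$|l_t-l_{N_1}|\le Bt^{-\alpha}\quad(t\le N_1),\qquad|l_t-l_N|\le B(t-N_1)^{-\alpha}\quad(t>N_1).$$
For large $N$, this set contains every curve within uniform distance $N^{-1/4}$ of $\bar\ell$.

#### A.2.2 Recovering the bias from the variance

**Lemma A.2.** For each $l\in\mathcal L$ there is a function $G(y)=A/y+f(y)$, with $|A|+\|f\|_{C^q[0,\infty)}\lesssim1$, such that
$$\big|G(\Psi_l(\lambda))(1-\rho(\lambda))-1\big|\lesssim N^{-2}\qquad\text{for all }\lambda\in(0,1].$$

*Proof.* Put $x=2\gamma N_2\lambda$, $\xi=e^{-x}$ and
$$\Psi^\circ(\xi)=\frac{\gamma l_N}2(1-\xi)+\frac{\gamma l_{N_1}}4(\xi-\xi^{2d}).$$
On $[0,1]$, the derivative of $\Psi^\circ$ is at most $-0.15\gamma$.

Let $x$ be complex, with $\operatorname{Re}x\ge-1$ and $|x|\le1+\log N$. Any product of consecutive $\vartheta_i$ equals $\exp(-2\lambda\sum\gamma_i)(1+O(N^{-1}\log^2N))$ and is bounded. Replacing each $l_t$ by the last value of its phase therefore changes $\Psi_l$ by $O(N^{-\alpha}\log N)$. Summing the two resulting geometric series, and treating $\rho$ in the same way, gives
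$$\Psi_l=\Psi^\circ(\xi)+O(N^{-\alpha/2}),\qquad\rho=\xi^d+O(N^{-\alpha/2}).$$
Let $\xi_0=N^{-\alpha/(4q+8)}$. By Cauchy's estimates and the chain rule, the two errors and their $\xi$-derivatives up to order $q+2$ are $O(N^{-\alpha/4})$ on $[\xi_0,1]$.

Multiply both errors by $\chi(\xi/\xi_0)$, where $\chi$ is a fixed smooth function that increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. This defines functions $\tilde\Psi,\tilde\rho$ of $\xi\in[0,1]$ with three properties:

- they differ from $\Psi^\circ,\xi^d$ by $O(N^{-\alpha/4})$ in $C^{q+2}$, and equal them on $[0,\xi_0]$;
- they equal $\Psi_l,\rho$ on $[2\xi_0,1]$;
- $0\le\tilde\rho\le\xi^d$, because $0\le\rho\le\xi^d$.

Thus $\tilde\Psi$ is a diffeomorphism onto $[0,y_*]$, where $y_*=\gamma l_N/2$. Define $G\circ\tilde\Psi=1/(1-\tilde\rho)$, and set $G=1$ on $[y_*,\infty)$. At $y_*$, the function $G-1$ vanishes to order $d>q$. At $\xi=1$, both $\tilde\Psi$ and $1-\tilde\rho$ have a simple zero, with derivative bounded away from zero. Hence $yG(y)$ has bounded derivatives up to order $q+1$ near $0$, and $G$ has the stated form.

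For $\xi\ge2\xi_0$, the expression in the lemma is zero. For $\xi<2\xi_0$, keep only the last $\lceil N_2/2\rceil$ terms in $\Psi_l$. This gives
$$\Psi_l\ge(y_*-O(N^{-\alpha}))(1-\xi^{1/4})\ge y_*-O(\xi_0^{1/4}).$$
Both $G(\Psi_l)-1$ and $\rho$ are then $O(\xi_0^{d/4})=O(N^{-2})$. ∎

#### A.2.3 The aggregation rule

The server splits the nodes into three groups of comparable size.

1. From the first group it computes $\hat l_t$, the mean of the $e_t^2$. If $\hat l\notin\mathcal L$, it outputs $0$. Otherwise it takes $A$ and $f$ from Lemma A.2.
2. From the second group it computes the mean message $\hat\mu$.
3. It pairs the nodes of the third group and forms the differences $(u-u')/\sqrt2$. This gives independent centered vectors $z_1,\dots,z_J$, with $J\simeq M$, that have covariance $\mathbf C$ and satisfy the bound (A.6).

Let $k=n^{1/(a+1)}$. For the term $A/y$, the server runs
$$b_0=0,\qquad b_t=b_{t-1}-k^{-1}\big(\langle z_t,b_{t-1}\rangle z_t-\hat\mu\big),$$
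and takes the average $\bar b$ over $J/2<t\le J$.

For the term $f$, it takes a periodic $C^q$ extension from a fixed interval containing $[0,\|\mathbf C\|]$. Thus $f(y)=\sum_\omega f_\omega e^{\mathrm i\omega y}$ on this interval, where $\omega$ runs over a fixed lattice and $|f_\omega|\lesssim(1+|\omega|)^{-q}$. The output is
$$\hat w=A\bar b+\operatorname{Re}\sum_{|\omega|\le\Omega}f_\omega B_\omega,\qquad B_\omega=\prod_{t=1}^J\Big(\mathbf I+\frac{\mathrm i\omega}Jz_t\otimes z_t\Big)\hat\mu,\qquad\Omega=M^{(1-1/a)/2}.$$
Products of independent rank-one operators are used for a related purpose in [KV18].

**Lemma A.3.** $\mathbb E\|\bar b-\mathbf C_0^{-1}\mu\|_{\mathbf H}^2\lesssim1/M+k/n$.

*Proof.* Put $\Gamma=M/k=k^a/N$ and $\tau_j=\tau(\lambda_j)$. Note that $\Gamma\gtrsim n^{1/2-1/(a+1)}$ and $\operatorname{Tr}[\mathbf C]/k\to0$.

Call a function $Q$ a *filter* if $|Q(y)|\lesssim\min\{\Gamma,1/y\}$ on the spectrum of $\mathbf C$. Up to constants, $\mathbf CQ(\mathbf C)^2$ is then dominated both by $\Gamma^2\mathbf C$ and by $(\mathbf C+\Gamma^{-1})^{-1}\preceq(\mathbf C_0+\Gamma^{-1})^{-1}$. Hence
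$$\operatorname{Tr}[\mathbf H\mathbf CQ(\mathbf C)^2]\lesssim\sum_{j\le k}\frac{\lambda_j}{\tau_j}+\Gamma^2\sum_{j>k}\lambda_j\tau_j\lesssim1+\frac kN.\tag{A.7}$$

*Variance.* The function $P_t(y)=(1-(1-y/k)^t)/y$ is a filter, and
$$b_t=P_t(\mathbf C)\hat\mu+\frac1k\sum_{s\le t}(\mathbf I-\mathbf C/k)^{t-s}V_s,\qquad V_s=(\mathbf C-z_s\otimes z_s)b_{s-1}.$$
The $V_s$ are martingale differences. By (A.6), their covariances are $\preceq C\,\mathbb E\|b_{s-1}\|_{\mathbf C}^2\,\mathbf C$. Moreover,
$$\mathbb E\|P_t(\mathbf C)\hat\mu\|_{\mathbf C}^2\lesssim\mathbb E\|\hat\mu\|^2_{(\mathbf C_0+\Gamma^{-1})^{-1}}\lesssim1+\frac1M\sum_j\min\{1,\Gamma\tau_j\}\lesssim1.$$
Therefore $\mathbb E\|b_t\|_{\mathbf C}^2\le C+Ck^{-1}\operatorname{Tr}[\mathbf C]\max_{s<t}\mathbb E\|b_s\|_{\mathbf C}^2$, and so $\mathbb E\|b_t\|^2_{\mathbf C}\lesssim1$.

Now $\bar b-\mathbb E\bar b=Q_0(\mathbf C)(\hat\mu-\mu)+J^{-1}\sum_sQ_s(\mathbf C)V_s$ for filters $Q_s$. By (A.7), its mean squared $\mathbf H$-norm is $O(1/M+k/n)$.

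*Bias.* We have $\|\mathbf C_0^{-1}\mu\|\lesssim1$ and $\mathbf C=\mathbf C_0(\mathbf I+\mathbf C_0^{-1}\mathbf D)$. By (A.5), $\mu=\mathbf Cb'$ with $\|b'\|\lesssim1$, so $\|P_t(\mathbf C)\mu\|\lesssim1$. In the identity
$$(P_t(\mathbf C)-P_t(\mathbf C_0))\mu=-\frac1k\sum_{s\le t}(\mathbf I-\mathbf C_0/k)^{t-s}\mathbf DP_{s-1}(\mathbf C)\mu,$$
the coordinate along the $j$-th eigenvector $v_j$ is therefore $O(\|\mathbf Dv_j\|/\tau_j)$. By (A.5), the squared $\mathbf H$-norm is $O(N^{-3})=O(1/M)$. Finally, for $t>J/2$,
$$\|(P_t(\mathbf C_0)-\mathbf C_0^{-1})\mu\|_{\mathbf H}^2\lesssim\sup_{\lambda\le1}\lambda e^{-c\Gamma\tau(\lambda)}\lesssim\frac1{\Gamma N}+e^{-c\Gamma}\lesssim\frac kn.\qquad∎$$

**Lemma A.4.** Conditionally on $\hat l\in\mathcal L$, we have $\mathbb E\|\sum_{|\omega|\le\Omega}f_\omega B_\omega-f(\mathbf C_0)\mu\|_{\mathbf H}^2\lesssim1/M$.

*Proof.* For real $\varepsilon$,
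$$\|(\mathbf I+\mathrm i\varepsilon z\otimes z)b\|^2=\|b\|^2+\varepsilon^2\|z\|^2|\langle z,b\rangle|^2.$$
By (A.6) and $\Omega^2\operatorname{Tr}[\mathbf C]\lesssim J$, all partial products in $B_\omega$ have bounded second moments. The powers up to $J$ of $\mathbf Q=\mathbf I+\mathrm i\omega\mathbf C/J$ are also bounded.

By telescoping, $B_\omega-\mathbf Q^J\hat\mu$ is a sum of $J$ martingale differences with covariances $\preceq C\omega^2J^{-2}\mathbf I$. The covariance of $\mathbf Q^J(\hat\mu-\mu)$ is $\preceq CM^{-1}\mathbf I$. Furthermore, $\|\mathbf Q^J-e^{\mathrm i\omega\mathbf C}\|\lesssim\omega^2/J$. Since $\mathbf C_0$ commutes with $\mathbf H$, Duhamel's formula and (A.5) give
$$\|\mathbf H^{1/2}(e^{\mathrm i\omega\mathbf C}-e^{\mathrm i\omega\mathbf C_0})\|\le|\omega|\,\|\mathbf H^{1/2}\mathbf D\|\lesssim|\omega|N^{-3/2}.$$
As $\operatorname{Tr}[\mathbf H]\lesssim1$, we obtain $\|\mathbf H^{1/2}(B_\omega-e^{\mathrm i\omega\mathbf C_0}\mu)\|_2\lesssim(1+\omega^2)M^{-1/2}$. This is summable against $|f_\omega|$. The omitted frequencies contribute $O(\Omega^{1-q})=O(M^{-1/2})$. ∎

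*Proof of Theorem 3.3(b).* Lemma A.1 gives $\|\hat l_t-\bar\ell_t\|_8\lesssim M^{-1/2}$. By Markov's inequality and a union bound,
$$\mathbb P(\hat l\notin\mathcal L)\lesssim N^3/M^4\le1/M.$$
On this event the risk is at most $R^2$.

On the complement, use $|G'(y)|\lesssim y^{-2}$ for bounded $y$, together with Lemma A.2. This gives
$$|G(\Psi_{\bar\ell})(1-\rho)-1|\lesssim N^{-2}+|\Psi_{\hat l}-\Psi_{\bar\ell}|/\tau.\tag{A.8}$$
For each $\lambda$, the last term has $L^2$ norm $O(M^{-1/2})$. Hence $G(\mathbf C_0)\mu-w^*$ contributes $O(1/M)$ to the risk. Lemmas A.3 and A.4 complete the proof. ∎

*Proof of Theorem 3.3(c).* On $\mathcal P_0$, the curve $\bar\ell$ belonging to $w^*=0$ is known and lies in $\mathcal L$. Use it as $\hat l$, and apply (A.4) to $\Delta_t=|\bar\ell_t-\hat l_t|$. The first term of (A.4) is $O(1/t)$ and has bounded sum over $t$. Summing gives $\sum_t\Delta_t\lesssim1$. Splitting the convolution at $t/2$ then gives $\Delta_t\lesssim1/t$. Therefore
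$$|\Psi_{\hat l}-\Psi_{\bar\ell}|\lesssim\lambda\sum_t\Delta_te^{-c\lambda(N-t)}\lesssim\tau/N.$$
So (A.8) contributes $O(N^{-2})$ to the risk, which is $O(1/M)$ when $M\le n^{2/3}$. ∎

### A.3 Proofs Lower Bound

Fix an arbitrary regular scheme. Let $\psi_0$ denote the function $\psi$ for $w^*=0$. By (A.4), the corresponding curves $\bar\ell$ differ by at most $2\|w^*\|_{\mathbf H}^2$. Hence
$$\psi\simeq\psi_0,\qquad|\psi-\psi_0|\le2\|w^*\|_{\mathbf H}^2\,\psi_0.\tag{A.9}$$

#### A.3.1 Two directions with comparable variance

**Lemma A.5.** Let $\tau_*=\min\{1,\gamma N\}$. Some $\mathbf H$ admitted in $\mathcal P$ has eigenvalues $\lambda_+>\lambda_-\gtrsim1/N$ such that
$$\phi(\lambda_+)\ge2\phi(\lambda_-),\qquad\tau(\lambda_\pm)\simeq\tau_*,\qquad\psi_0(\lambda_\pm)\simeq\gamma\tau_*,$$
$$|\psi_0(\lambda_+)-\psi_0(\lambda_-)|\lesssim\gamma\tau_*\sqrt{\lambda_+}.$$
For $r\le1$, the spectrum of $\mathbf H$ can be taken to be exactly $(j^{-a})$.

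*Proof.* The function $\phi$ is increasing. By concavity and regularity,
$$\phi\ge\sum_t\nu_t\frac tN\big(1-e^{-\gamma N\lambda/K}\big)\gtrsim\tau.$$
By (A.2), $\psi_0\lesssim\gamma\tau$. By Cauchy–Schwarz, $\psi_0\ge\phi^2/(N\lambda)$, which is $\gtrsim\gamma\tau$ when $\gamma N\lambda\le1$. Since $\lambda|\Pi_{s,t}'|\le1$, we have $\lambda|g_s'|\le\gamma$ and hence $\lambda|\psi_0'|\lesssim\gamma\tau$. These bounds are uniform over $\mathcal P$.

Let $\lambda_*$ be the largest number $j^{-a}$ with $\gamma N\lambda_*\le1$. Put $\lambda_-=j_0^{-a}\lambda_*$ for a large constant integer $j_0$. Then $\lambda_-\gtrsim1/N$, $\tau\simeq\tau_*$ on $[\lambda_-,1]$, and
$$2\phi(\lambda_-)\le\phi(\lambda_*),\qquad\gamma\tau_*\simeq\psi_0(\lambda_-)\le\psi_0(\lambda_*).$$

Add one eigenvalue $\lambda\in[\lambda_*,1]$ to the spectrum $(j^{-a})$. The resulting spectrum is admitted in $\mathcal P$. The difference $\psi_0(\lambda)-\psi_0(\lambda_-)$, computed for this spectrum, is continuous in $\lambda$ and nonnegative at $\lambda_*$. If it has a zero, let $\lambda_+$ be that zero. Otherwise it is positive at $1$, and $\lambda_+=1$ has all the required properties.

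For $r\le1$, keep the exact spectrum. Let $j$ be the smallest index with $\psi_0(j^{-a})\ge\psi_0(\lambda_-)$, and put $\lambda_+=j^{-a}\ge\lambda_*$. The case $j=1$ is as above. If $j>1$, compare with the index $j-1$ using the derivative bound. This gives
$$0\le\psi_0(\lambda_+)-\psi_0(\lambda_-)\lesssim\gamma\tau_*/j\le\gamma\tau_*\sqrt{\lambda_+},$$
because $a\le2$. ∎

#### A.3.2 Integration by parts along an SGD run

Representing a score through integration by parts is a standard idea from Malliavin calculus; see [Gob01]. We need a quantitative version for SGD.

**Lemma A.6.** Let $v$ be a unit eigenvector whose eigenvalue $\lambda$ satisfies $\psi(\lambda)\gtrsim\gamma\tau(\lambda)$. Put
$$T=\min\Big\{N,\frac1{\gamma\lambda}\Big\},\quad\delta=T^{-1/2}+\sqrt\lambda\,|\langle w^*,v\rangle|,\quad Y=\langle u-\mathbb Eu,v\rangle,\quad Z=\sum_t\epsilon_t\langle x_t,v\rangle.$$
If $N_0$ and $1/\gamma_0$ are large enough, there are random variables $Y',Z'$ with
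$$\|Y'-Y\|_4\lesssim\delta\sqrt{\gamma\tau},\qquad\|Z'-Z\|_4\lesssim\delta\sqrt{\lambda T},$$
such that
$$\mathbb E[FY']=\psi(\lambda)\,\mathbb E[\partial_vF],\qquad\mathbb E[FZ']=\phi(\lambda)\,\mathbb E[\partial_vF].$$
These identities hold for every smooth $F(u,e)$ such that $F$ and its derivative $\partial_vF$ in the $u$ variable grow at most polynomially.

*Proof.* Note that $\tau=\gamma\lambda T$ and $\delta\lesssim1$. Write $x_t=z_tv+x_t^\perp$ and $h_t=\langle\eta_t,v\rangle$. Since $\gamma\lambda\tau\le1/T$, Lemma A.1(a) gives $\sqrt\lambda\|h_t\|_p\lesssim\delta$.

*Step 1: conditioning.* Let $\mathcal G$ be generated by all $e_t$ and $x_t^\perp$. Because $w_t=\sum_{s\le t}\gamma_se_sx_s$, the component of $u$ orthogonal to $v$ is $\mathcal G$-measurable. So is
$$\epsilon_t'=e_t+\langle\eta_{t-1},x_t^\perp\rangle=\epsilon_t-h_{t-1}z_t.$$
For fixed covariates, the map $\epsilon\mapsto e$ is triangular with unit Jacobian. Given $\mathcal G$, the vector $z$ therefore has density proportional to
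$$\exp\Big(-\sum_t\frac{z_t^2}{2\lambda}-\sum_t\frac{(\epsilon'_t+h_{t-1}z_t)^2}2\Big).$$

Shift $z$ along a $\mathcal G$-measurable direction $\mathbf c\in\mathbb R^N$. Then $h_t$ moves at speed $D_t=\sum_{s\le t}\gamma_se_s\mathbf c_s$. The message moves along $v$ at speed $A(\mathbf c)=\sum_t\nu_tD_t$. Integration by parts gives
$$A(\mathbf c)\,\mathbb E[\partial_vF\mid\mathcal G]=\mathbb E[F\mathcal J(\mathbf c)\mid\mathcal G],\tag{A.10}$$
where
$$\mathcal J(\mathbf c)=\sum_t\Big(\frac{z_t\mathbf c_t}\lambda+\epsilon_t(h_{t-1}\mathbf c_t+D_{t-1}z_t)\Big).$$
If $\mathbf c_t$ depends only on $(e_s,x_s^\perp)_{s\le t}$, the summands of $\mathcal J$ are martingale differences. This follows from integration by parts in $z_t$ alone and from $\mathbb E_{t-1}[\epsilon_tz_t]=0$.

*Step 2: a direction with almost constant speed.* We treat the cases $(\alpha_t,\beta)=(g_t/\gamma,0)$ and $(\alpha_t,\beta)=(0,1)$ together. Define deterministic sequences by
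$$\bar D_0=0,\qquad\bar D_t=(1-\gamma_t\lambda)\bar D_{t-1}+\gamma_t\lambda(\alpha_t\bar\ell_t+\beta),\qquad b_t=\beta-\bar D_{t-1}.$$
Then $\bar A=\sum_t\nu_t\bar D_t$ equals $\psi/\gamma$ in the first case and $\phi$ in the second. In both cases $\alpha_t,b_t=O(1)$ and $|\alpha|^2+|b|^2\lesssim T$. In the first case this follows from (A.2) and Young's inequality. In the second, $b_t=\Pi_{0,t-1}$.

Put $\hat e_t=e_t/(1+e_t^2)$, $q_t=e_t\hat e_t\in[0,1]$ and $Q_t=D_t-\bar D_t$. Choose recursively
$$\mathbf c_t=\lambda(\alpha_te_t+b_t\epsilon_t'-Q_{t-1}\hat e_t).$$
Then
$$Q_t=(1-\gamma_t\lambda q_t)Q_{t-1}+\gamma_t\lambda\omega_t,\qquad\omega_t=\alpha_t(e_t^2-\bar\ell_t)+b_t(e_t\epsilon_t'-1).$$
We claim that
$$\max_t\|Q_t\|_p\lesssim\tau\delta,\qquad\sum_t\|Q_t\|_p^2\lesssim T\delta^2.\tag{A.11}$$

First consider $Q_t^0=\sum_{s\le t}k_{t,s}\omega_s$, where $k_{t,s}=\gamma_s\lambda\Pi_{s,t}$. We have $\mathbb E_{s-1}[e_s\epsilon'_s]=1+\lambda h_{s-1}^2$. Lemma A.1(b) and Burkholder's inequality therefore give
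$$\|Q_t^0\|_p\lesssim\Big(\sum_sk_{t,s}^2(\alpha_s^2+b_s^2)\Big)^{1/2}+\delta^2\sum_sk_{t,s}|b_s|.$$
The kernel satisfies $k_{t,s}\le\gamma\lambda$, $\sum_sk_{t,s}\le\tau$ and $\sum_tk_{t,s}^2\lesssim1/T$. With Young's inequality, this proves (A.11) for $Q^0$.

The remainder is
$$Q_t-Q_t^0=\sum_{s\le t}\gamma_s\lambda(1-q_s)Q_{s-1}^0\prod_{s<i\le t}(1-\gamma_i\lambda q_i).$$
Since $\ell_i\ge1$, we have $\mathbb E_{i-1}q_i\ge c$. Iterated conditioning gives
$$\Big\|\prod_{s<i\le t}(1-\gamma_i\lambda q_i)\Big\|_p\le(1-c\gamma\lambda)^{t-s}.\tag{A.12}$$
The inequalities of Hölder and Young now prove (A.11).

*Step 3: the weight.* Substitute $D_{t-1}=\beta-b_t+Q_{t-1}$ and $\epsilon'_t-\epsilon_t=-h_{t-1}z_t$. The $t$-th summand of $\mathcal J(\mathbf c)$ becomes
$$\begin{aligned}\alpha_t\langle\zeta_t,v\rangle+\beta\epsilon_tz_t&+h_{t-1}\big[\lambda\alpha_t(\epsilon_te_t-1)+b_t(\lambda\epsilon_t\epsilon_t'-z_t^2)\big]\\&+Q_{t-1}\big[\epsilon_tz_t-\hat e_tz_t-\lambda h_{t-1}\epsilon_t\hat e_t\big].\end{aligned}$$
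The first two terms sum to $Y/\gamma$ in the first case and to $Z$ in the second. What remains is a martingale difference with $L^4$ norm
$$\lesssim\sqrt\lambda\,\big(\delta|\alpha_t|+\delta|b_t|+\|Q_{t-1}\|_8\big).$$
By (A.11), the sum of these remainders has $L^4$ norm $O(\delta\sqrt{\lambda T})$.

*Step 4: making the speed exactly constant.* Define a second direction $\mathbf c^0_t=\lambda(g_te_t/\gamma-D^0_{t-1}\hat e_t)$, where $D^0$ is its own sequence of speeds. Then
$$D_t^0=(1-\gamma_t\lambda q_t)D_{t-1}^0+\gamma_t\lambda g_te_t^2/\gamma.$$
By (A.12) and Young's inequality, $\sum_t\|D_t^0\|_p^2\lesssim T$. Burkholder's inequality gives $\|\mathcal J(\mathbf c^0)\|_p\lesssim\sqrt{\lambda T}$.

Since $q_t\le1$, we have $A(\mathbf c^0)\ge\gamma\lambda W$, where $W=\sum_t(g_t/\gamma)^2e_t^2$. The hypothesis on $\psi$ gives $\sum_t(g_t/\gamma)^2\ge cT$. Using $\ell_t\ge1$ and $g_t\le\gamma$, we obtain for $x>0$
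$$\mathbb Ee^{-xW}\le\prod_t(1+2xg_t^2/\gamma^2)^{-1/2}\le(1+2x)^{-cT/2}.$$
Integrating against $x^{p-1}$ shows that $\|1/W\|_p\lesssim1/T$ once $cT\ge4p$. This holds because $T\ge\min\{N_0,1/\gamma_0\}$. Hence $\|1/A(\mathbf c^0)\|_p\lesssim1/\tau$.

Finally, put
$$\tilde{\mathbf c}=\mathbf c-\frac{\sum_t\nu_tQ_t}{A(\mathbf c^0)}\,\mathbf c^0.$$
This direction is $\mathcal G$-measurable and satisfies $A(\tilde{\mathbf c})=\bar A$. By linearity, (A.11) and Hölder's inequality, $\|\mathcal J(\tilde{\mathbf c})-\mathcal J(\mathbf c)\|_4\lesssim\delta\sqrt{\lambda T}$. Take $Y'=\gamma\mathcal J(\tilde{\mathbf c})$ in the first case and $Z'=\mathcal J(\tilde{\mathbf c})$ in the second, and apply (A.10). ∎

#### A.3.3 Proof of Theorem 3.4

*The centralized term.* Take $\lambda_j=j^{-a}$. Let $w_j^*=\pm c(n\lambda_j)^{-1/2}$ for $j\le n^{1/(a+1)}$ and $w_j^*=0$ otherwise, with $c=\min\{R,1/2\}$. These targets have norm at most $R$. Changing one sign gives Kullback–Leibler divergence at most $1/2$ for the full sample. By Assouad's lemma [Tsy09, Theorem 2.12], every estimator gets a constant fraction of the signs wrong in expectation for some target. Each wrong sign costs $\gtrsim1/n$, so the risk is $\gtrsim n^{-a/(a+1)}$.

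*The rotated problems.* Take $\mathbf H$ from Lemma A.5, with unit eigenvectors $v_\pm$. Subscripts $\pm$ refer to these two directions. Let $U_\theta$ be the rotation of their plane with $U_\theta v_-=\cos\theta\,v_-+\sin\theta\,v_+$. Put
$$w(\theta)=R\cos\theta\,v_--R\frac{\phi_-}{\phi_+}\sin\theta\,v_+.$$
Let $P_\theta$ be the problem with covariance $U_\theta\mathbf HU_\theta^T$ and target $U_\theta w(\theta)$, for
$$0\le\theta\le\theta_0=c_0(\Lambda\lambda_+)^{-1/2},\qquad\Lambda=\max\{M,N\}.$$
Here $c_0$ is a small constant. All these problems have the same spectrum, and their targets have norm at most $R$.

*The score.* SGD commutes with rotations. The transmitted data under $P_\theta$ therefore have the law of $(U_\theta u,e)$ under $(\mathbf H,w(\theta))$. Below, $\mathbb E$ refers to the latter problem.

Let $f$ be a smooth function of finitely many coordinates, bounded together with its derivatives, and put $F(u,e)=f(U_\theta u,e)$. Differentiating both the rotation and the Gaussian density of the labels gives
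$$\frac d{d\theta}\mathbb E_{P_\theta}f=\mathbb E[u_-\partial_+F-u_+\partial_-F]+\mathbb E[F(w_-'Z_-+w_+'Z_+)].$$
Our choice of $w(\theta)$ ensures that $\mathbb Eu_-=-\phi_+w_+'$ and $\mathbb Eu_+=\phi_-w_-'$. Write $u_\pm=\mathbb Eu_\pm+Y_\pm$ and apply Lemma A.6 to $F$, $Y_-F$ and $Y_+F$. The derivative becomes $\mathbb E[FS]$, where
$$S=\frac{Y_-Y_+'}{\psi_+}-\frac{Y_+Y_-'}{\psi_-}+w_-'(Z_--Z_-')+w_+'(Z_+-Z_+').$$
Taking $F=1$ shows that $\mathbb ES=0$.

Since $\|w(\theta)\|_{\mathbf H}^2\lesssim\lambda_+$, Lemma A.5 and (A.9) give $\psi_\pm\simeq\gamma\tau_*$ and $|\psi_+-\psi_-|\lesssim\gamma\tau_*\sqrt{\lambda_+}$. Also $\|Y_\pm\|_4^2\lesssim\gamma\tau_*$. Hence
$$\|S\|_2\lesssim\sqrt{\lambda_+}+\delta_-+\delta_++\theta\delta_-\sqrt{\lambda_-N}+\delta_+\sqrt{\lambda_+T_+}.$$
We have $1/T_\pm\lesssim\lambda_\pm$ and $\theta^2\lambda_+\lesssim1/N$. Thus $\delta_-\lesssim\sqrt{\lambda_-}$ and $\delta_+\lesssim T_+^{-1/2}$, and we conclude that
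$$\|S\|_2\lesssim\sqrt{\lambda_+}.$$

For a function of all $M$ transmissions, the same calculation replaces $S$ by a sum of $M$ independent centered copies. So $|\frac d{d\theta}\mathbb E_{P_\theta}f|\lesssim\|f\|_\infty\sqrt{M\lambda_+}$. Such test functions determine total variation. The laws seen by the server under $P_0$ and $P_{\theta_0}$ therefore have total variation distance at most $C\theta_0\sqrt{M\lambda_+}\le Cc_0\le1/2$.

*Separation.* Let $w\in\mathcal H$. If $|w_--R|>R/8$ or $|w_+|>R\sin\theta_0/8$, then its excess risk under $P_0$ is
$$\gtrsim\min\{\lambda_-,\lambda_+\theta_0^2\}\gtrsim1/\Lambda.$$
Otherwise, since $\phi_-/\phi_+\le1/2$,
$$\langle w-U_{\theta_0}w(\theta_0),U_{\theta_0}v_+\rangle=-w_-\sin\theta_0+w_+\cos\theta_0+R\frac{\phi_-}{\phi_+}\sin\theta_0\le-\frac R4\sin\theta_0.$$
Its excess risk under $P_{\theta_0}$ is then $\gtrsim\lambda_+\theta_0^2\gtrsim1/\Lambda$.

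Every possible output thus has loss $\gtrsim1/\Lambda$ on one of the two problems. Their laws have total variation distance at most $1/2$, so the two risks of any rule sum to $\gtrsim1/\Lambda=\min\{M/n,1/M\}$. ∎

Corollary 3.5 follows by combining Theorems 3.3 and 3.4.

**Remark A.7.** A linear combination of the messages with deterministic scalar weights has mean $b\,\phi(\mathbf H)w^*$ for some $b\in\mathbb R$. Since $\phi_+\ge2\phi_-$, one of the numbers $|b\phi_\pm-1|$ is at least $1/3$. Taking $w^*=Rv_\pm$ shows that the worst-case risk of such a rule is $\gtrsim\lambda_-\gtrsim M/n$.
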